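# Competitive Resource Allocation in HetNets with Unequal Small-cell Densities: a Threshold for Spectrum Constraints and the Exact Worst-case Welfare Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless service providers (SPs) divide their spectrum between macro-cells and small-cells, and regulators may reserve part of it for small-cells. Chen, Berry, Honig and Subramanian showed that two SPs with equal small-cell densities then have a unique equilibrium, and that the restrictions cannot reduce total small-cell bandwidth. We study their model, with a common $\alpha$-fair utility ($0<\alpha<1$) and market-clearing prices, for $N\ge2$ SPs with arbitrary fixed small-cell densities above the macro-cell density. The equilibrium remains unique. Tighter restrictions cannot reduce total small-cell bandwidth if the densities are within a factor $N/(N-1)$ of each other. This factor is sharp for every $\alpha\ge1/N$: beyond it, a restriction can reduce small-cell bandwidth and make every user better off. We then determine the worst-case efficiency of the equilibrium relative to a planner with the same infrastructure and restrictions. Over all these markets it equals
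$$\min_{0<\alpha\le2/3}\left(\frac12+\frac12\sqrt{\frac{2-2\alpha}{2-\alpha}}\right)^{1-\alpha}=0.9485\ldots,$$
and it is attained by a duopoly.

## I. Introduction

A heterogeneous network (HetNet) combines wide-area macro-cells with low-power small-cells. Small-cells deliver more rate per unit of spectrum but cannot serve mobile users, so each SP must decide how to divide its bandwidth. Regulation constrains this decision. For example, power limits in the 3.5 GHz band effectively reserve it for small-cells.

Chen, Berry, Honig and Subramanian [1] model such a rule as a lower bound on each SP's small-cell bandwidth. Their main equilibrium result [1, Theorem 2] concerns two SPs with the same small-cell density. It states that the Nash equilibrium is unique and uses at least as much small-cell bandwidth as the unrestricted equilibrium. They also bound the welfare loss relative to an unrestricted planner [1, Theorem 5].

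Two questions remain. First, investment leads to unequal densities, a case in which [1] notes that the bandwidth equilibrium is hard to derive analytically. Which of the conclusions survive? Second, the welfare guarantee in [1] combines the loss caused by the rule with the loss caused by competition, and it tends to zero as fixed users become scarce. The second loss is observed in [1, Theorem 6] but is not bounded separately. How large can it be? We answer both questions for fixed small-cell densities that exceed the macro-cell density.

### A. Contributions

1. *Equilibrium with any number of unequal SPs:* The equilibrium exists and is unique under arbitrary restrictions (Theorem 1). Uniqueness can fail if even one small-cell density is below the macro-cell density (Proposition 1).

2. *A threshold for the effect of restrictions:* Tighter restrictions never raise the ratio of the small-cell price to the macro-cell price. They never lower total small-cell bandwidth if the densities are within a factor $N/(N-1)$, and this factor is sharp for $\alpha\ge1/N$ (Theorem 2).

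3. *The exact loss from competition:* For every $\alpha$, the worst-case loss relative to a planner who obeys the same restrictions is the same for all $N\ge2$. It is given by a three-variable maximization (Theorem 3). We solve this in closed form for $\alpha\le2/3$ and show that larger $\alpha$ is no worse, which yields the tight constant $0.9485\ldots$ (Theorem 4). We also extend [1, Theorem 5] to unequal densities (Theorem 5).

### B. Related Work

The closest work is [1] and its conference version [2]. Both build on [3], where the equilibrium with equal densities, $\alpha$-fair utilities and no restrictions is shown to be efficient.

Once prices clear the market, the game resembles multimarket Cournot competition [4]. Capacity-constrained versions are studied in [5] for symmetric firms and in [6], mainly for linear demand. Our uniqueness proof uses Rosen's method [7] and a standard Jacobian estimate; see [8, Lemma 3.3] for its counterpart with concave demand. The additional step is to handle the spillover of fixed users into macro-cells, which can make payoffs non-concave.

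Efficiency bounds for a single Cournot market with isoelastic or convex demand appear in [9], [10]. They do not cover our game, where the cost of serving one market is revenue forgone in a second oligopolistic market. Cordella and Gabszewicz [11] showed in a trade model that oligopolists may fail to specialize according to comparative advantage. The same mechanism drives our worst case. Combining first-order conditions with one inequality per resource is in the spirit of local smoothness [12]. To obtain the exact constant, we first reduce the $N$-SP problem to a duopoly.

Section II gives the model. Section III treats the equilibrium and its response to restrictions, Section IV treats welfare, and Section V concludes. The proofs are in the appendices.

## II. System Model

We use the model of [1], with the spectral efficiency normalized to one.

### A. SPs

There are $N\ge2$ SPs. SP $i$ has bandwidth $B_i>0$, macro-cell density one, and a fixed small-cell density $\lambda_i$. **Except in Proposition 1, we assume $\lambda_i>1$ for all $i$.** SP $i$ assigns $x_i$ to small-cells and $y_i=B_i-x_i$ to macro-cells. The total small- and macro-cell capacities are
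$$S=\sum_i\lambda_ix_i,\qquad M=\sum_iy_i .$$
We write $\Lambda=\sum_i\lambda_iB_i$, and $\lambda_{\min},\lambda_{\max}$ for the extreme densities.

### B. Users

A mass $N_m>0$ of mobile users can use only macro-cells, where they have priority. A mass $N_f>0$ of fixed users can use either tier. Every user has utility $r^\gamma/\gamma$ for rate $r$, where
$$\gamma=1-\alpha,\qquad 0<\alpha<1.$$

### C. Small-cell Spectrum Restrictions

SP $i$ must choose $x_i\in[b_i,B_i]$, where $b_i\in[0,B_i]$ is set by the regulator. The market is *unrestricted* if $\mathbf b=\mathbf 0$.

### D. User and SP Optimization

As in [1], the outcome of the pricing stage is taken to be the market-clearing prices. If $S/N_f\ge M/N_m$, service is *separate* and
$$p_S=(S/N_f)^{-\alpha},\qquad p_M=(M/N_m)^{-\alpha}.\tag{1}$$
Otherwise some fixed users join macro-cells. Service is then *mixed*, and $p_S=p_M=\big((S+M)/(N_f+N_m)\big)^{-\alpha}$. The two formulas agree on the boundary.

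The revenue of SP $i$ and the social welfare (total user utility) are
$$\Pi_i=\lambda_ix_ip_S+y_ip_M,\qquad \mathrm{SW}=(p_SS+p_MM)/\gamma .$$
A tier with no capacity contributes zero. Revenue strictly increases in an SP's own macro-cell bandwidth, so no SP would leave spectrum idle.

The SPs choose the $x_i$ simultaneously, and "equilibrium" means pure Nash equilibrium. We write $\mathrm{SW}^{\rm NE}(\mathbf b)$ for equilibrium welfare and $\mathrm{SW}^*(\mathbf b)$ for the maximum of SW over $\prod_i[b_i,B_i]$.

## III. The Impact of Small-Cell Spectrum Restrictions

### A. Existence and Uniqueness

**Theorem 1.** *For any number of SPs, any densities $\lambda_i>1$ and any restrictions, there is exactly one equilibrium. It satisfies $S/N_f>M/N_m$.* (Proof in Appendix A.)

The assumption on densities cannot be relaxed to any smaller lower bound.

**Proposition 1.** *For every $\alpha$ and every $\lambda_3\in[0,1)$, there is an unrestricted three-SP market with $\lambda_1=\lambda_2>1$ that has a continuum of equilibria.* (Proof in Appendix A.)

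### B. Tightening the Restrictions

**Theorem 2.** *Let all $\lambda_i>1$, and raise the restrictions from $\mathbf b$ to $\mathbf b'\ge\mathbf b$.*

1. *The equilibrium ratios $M/S$ and $p_S/p_M$ do not increase.*
2. *If $\lambda_{\max}/\lambda_{\min}\le N/(N-1)$, then neither the total small-cell bandwidth $\sum_ix_i$ nor the capacity $S$ decreases.*
3. *For every $\alpha\ge1/N$ and $R>N/(N-1)$, there is an unrestricted $N$-SP market with $\lambda_{\max}/\lambda_{\min}<R$ in which a restriction on one SP strictly lowers $\sum_ix_i$, strictly lowers both prices, and strictly raises welfare.*

(Proof in Appendix B.)

Theorem 1 and part 2, with $N=2$, $\lambda_1=\lambda_2$ and $\mathbf b=\mathbf 0$, recover [1, Theorem 2]. For two SPs, its conclusion therefore persists until one network is twice as dense as the other.

In part 3, the SP with the densest network is made to expand its small-cells. Its rivals respond by moving even more bandwidth to macro-cells, yet they remove less small-cell capacity than it adds. Both capacities rise. This is impossible with equal densities.

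## IV. Social Welfare Analysis

### A. The Loss Caused by Competition

For $w_1,w_2>0$ with $w_1+w_2=1$, and $a_1,a_2\in[0,1]$, define
$$z_1=1-a_1+\frac{w_2}{w_1}\,\frac{a_2(1-\alpha a_2)}{\gamma+\alpha a_1},\qquad z_2=1-a_2+\frac{w_1}{w_2}\,\frac{a_1(1-\alpha a_1)}{\gamma+\alpha a_2},\tag{2}$$
and $F=w_1z_1^\gamma+w_2z_2^\gamma$. Let $\Phi(\alpha)$ be the supremum of $F$, and let $\Phi_0(\alpha)$ be its supremum subject to $a_2=0$.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $N\ge2$.*

1. *The supremum of $\mathrm{SW}^*(\mathbf b)/\mathrm{SW}^{\rm NE}(\mathbf b)$ over all $N$-SP markets with densities $\lambda_i>1$ and all restrictions is $\Phi(\alpha)$. Unrestricted markets give the same supremum.*
2. *Over markets with a common density greater than one and arbitrary restrictions, the supremum is $\Phi_0(\alpha)$. In particular, $\Phi_0(1/2)=43/(24\sqrt3)$.*

(Proof in Appendix C.)

The variables describe a duopoly. The $w_k$ are the revenue shares of the two tiers. SP 1 supplies a fraction $a_1$ of small-cell capacity, and SP 2 supplies a fraction $a_2$ of macro-cell capacity. If each withdrew from that tier and specialized in the other, the capacities would be multiplied by $z_1$ and $z_2$.

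**Theorem 4.** *For $0<\alpha\le2/3$,*
$$\frac1{\Phi(\alpha)}=\eta(\alpha):=\left(\frac12+\frac12\sqrt{\frac{2-2\alpha}{2-\alpha}}\right)^{1-\alpha}.$$
*For $2/3<\alpha<1$, $\Phi(\alpha)\le\Phi(2/3)$. Consequently, every market with densities $\lambda_i>1$ satisfies*
$$\mathrm{SW}^{\rm NE}(\mathbf b)\ge\eta^*\,\mathrm{SW}^*(\mathbf b),\qquad \eta^*=\min_{0<\alpha\le2/3}\eta(\alpha)\in(0.9485,\,0.9486).$$
*Equality holds for an unrestricted duopoly.* (Proof in Appendix D.)

Competition therefore costs less than $5.15\%$ of attainable welfare, and the worst case occurs near $\alpha=0.66$. At $\alpha=1/2$ the worst-case efficiency is about $0.953$ for general densities, and about $0.967$ in the equal-density setting of [1]. Taking $\mathbf b=\mathbf 0$ also limits the effect in Theorem 2(3): no restriction can raise welfare by $5.5\%$ or more.

A constant guarantee survives when the cost of the existing infrastructure is subtracted.

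**Corollary 1.** *Let all $\lambda_i>1$, and suppose the total sunk investment cost $T$ is at most total equilibrium revenue. Then*
$$\mathrm{SW}^{\rm NE}(\mathbf b)-T\ge\tfrac89\big(\mathrm{SW}^*(\mathbf b)-T\big).$$
*No larger constant holds for all $\alpha$.* (Proof in Appendix E.)

### B. The Loss Caused by the Restrictions

We now use the benchmark of [1, Theorem 5], a planner who ignores the restrictions.

**Theorem 5.** *For any densities $\lambda_i>1$, $\mathrm{SW}^{\rm NE}(\mathbf b)$ is minimized exactly at $\mathbf b=\mathbf B$. Moreover,*
$$\frac{\mathrm{SW}^{\rm NE}(\mathbf b)}{\mathrm{SW}^*(\mathbf 0)}\ge\left(\frac{N_f\lambda_{\min}^{1/\alpha-1}}{N_f\lambda_{\min}^{1/\alpha-1}+N_m}\right)^{\alpha}.$$
(Proof in Appendix F.)

With equal densities this is the tight bound of [1]. By Theorem 4, when the ratio is small, the restrictions themselves account for nearly all of the loss.

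## V. Conclusions

For fixed small-cell densities above the macro-cell density, the bandwidth game has a unique equilibrium for any number of SPs. The effect of restrictions found in [1] persists up to a density ratio of $N/(N-1)$, and for $\alpha\ge1/N$ it can reverse beyond that ratio. The equilibrium always retains a fraction $0.9485\ldots$ of the welfare attainable under the same restrictions, and this is tight.

We have not found a closed form for $\Phi(\alpha)$ when $\alpha>2/3$, or the exact density threshold when $\alpha<1/N$. Our bounds also take the infrastructure as given, so they do not measure the inefficiency of the investment decisions.

## References

[1] C. Chen, R. A. Berry, M. L. Honig and V. G. Subramanian, "Competitive resource allocation in HetNets: the impact of small-cell spectrum constraints and investment costs," arXiv:1704.05190, 2017.

[2] C. Chen, R. A. Berry, M. L. Honig and V. G. Subramanian, "The impact of small-cell bandwidth requirements on strategic operators," arXiv:1701.02384, 2017.

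[3] C. Chen, R. A. Berry, M. L. Honig and V. G. Subramanian, "Bandwidth optimization in HetNets with competing service providers," *IEEE INFOCOM Workshops*, 2015.

[4] J. Bulow, J. Geanakoplos and P. Klemperer, "Multimarket oligopoly: strategic substitutes and complements," *J. Political Economy*, 1985.

[5] R. Zhang and R. Ghanem, "Multi-market oligopoly of equal capacity," arXiv:2012.06742, 2020.

[6] R. Caldentey and M. Haugh, "Multimarket Cournot equilibria with heterogeneous resource-constrained firms," technical note, *Operations Research*.

[7] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, 1965.

[8] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931, 2026.

[9] L. C. Corchón, "Welfare losses under Cournot competition," *Int. J. Industrial Organization*, 2008.

[10] J. N. Tsitsiklis and Y. Xu, "Efficiency loss in a Cournot oligopoly with convex market demand," arXiv:1203.6675, 2012.

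[11] T. Cordella and J. J. Gabszewicz, "Comparative advantage under oligopoly," *J. International Economics*, 1997.

[12] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *J. Economic Theory*, 2015.

## Appendix A: Proofs of Theorem 1 and Proposition 1

If $\mathbf b=\mathbf B$, there is only one profile and it has $M=0$. Assume $\mathbf b\ne\mathbf B$.

The *auxiliary game* uses the prices (1) at every profile. Its payoffs are continuous, because an SP's revenue from a tier of capacity $C$ is $O(C^\gamma)$. They are concave in the SP's own strategy, because $v\mapsto v(v+c)^{-\alpha}$ is concave for $c\ge0$.

When $S,M>0$, define the shares $s_i=\lambda_ix_i/S$ and $m_i=y_i/M$. The derivative of SP $i$'s auxiliary payoff in $x_i$ is
$$D_i=\lambda_ip_S(1-\alpha s_i)-p_M(1-\alpha m_i).$$
Such a profile is an auxiliary equilibrium exactly when, for all $i$,
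$$x_i>b_i\Rightarrow D_i\ge0,\qquad x_i<B_i\Rightarrow D_i\le0.\tag{3}$$

**Lemma 1.** *The true and auxiliary games have the same equilibria, and each satisfies $S/N_f>M/N_m>0$.*

*Proof.* Under mixed service, true revenue strictly increases in the SP's total capacity $B_i+(\lambda_i-1)x_i$, and hence in $x_i$.

Consider an equilibrium of either game. If $M=0$, an SP with $b_i<B_i$ can move $\varepsilon$ to macro-cells. It gains $N_m^\alpha\varepsilon^\gamma$ and loses $O(\varepsilon)$. Hence $M>0$. Similarly, $S>0$ in the auxiliary game.

Suppose $S/N_f\le M/N_m$. In the true game strict inequality is impossible, since an SP with $y_i>0$ would raise $x_i$. So in either game, an increase in $x_i$ is evaluated by the auxiliary payoff, and $p_S\ge p_M$ in (1). Some $i$ has $m_i>0$ and $m_i\ge s_i$. This SP has $x_i<B_i$ and $D_i>0$, a contradiction.

A true equilibrium thus locally maximizes each concave auxiliary payoff, so it is an auxiliary equilibrium. Conversely, start at an auxiliary equilibrium. Deviations that keep service separate are unprofitable. A deviation into mixed service lowers $x_i$ past the boundary and earns less than stopping at the boundary. ∎

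A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium [7, Theorem 1]. This proves existence.

For uniqueness, put $P=p_S/S$, $Q=p_M/M$, $r_i=1-(1+\alpha)s_i$ and $t_i=1-(1+\alpha)m_i$. Then $\partial D_i/\partial x_k=-\alpha J_{ik}$, where
$$J_{ik}=P\lambda_i\lambda_k(\delta_{ik}+r_i)+Q(\delta_{ik}+t_i).\tag{4}$$
For a probability vector $s$ and a vector $v$ with sum $V$, we have $|s\cdot v|\le\|v\|$. Hence
$$\|v\|^2+V^2-(1+\alpha)V(s\cdot v)\ge\Big(1-\frac{(1+\alpha)^2}4\Big)\|v\|^2 .$$
Apply this to both terms of (4), and note that $P\ge N_f^\alpha\Lambda^{-1-\alpha}$. We obtain $\alpha v^{\mathsf T}Jv\ge c_0\|v\|^2$, for a constant $c_0>0$, on the convex set of profiles with $S,M>0$.

Let $x,x'$ be equilibria for restrictions $\mathbf b,\mathbf b'\ne\mathbf B$. If $x_i>x_i'$, then $D_i(x')\le0$. In addition, either $D_i(x)\ge0$, or $x_i=b_i$ and so $x_i-x_i'\le b_i-b_i'$. The case $x_i<x_i'$ is symmetric. Therefore
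$$c_0\|x-x'\|^2\le-\big(D(x)-D(x')\big)\cdot(x-x')\le\|D(x)-D(x')\|\,\|\mathbf b-\mathbf b'\|.\tag{5}$$
Taking $\mathbf b=\mathbf b'$ proves Theorem 1. ∎

*Proof of Proposition 1.* Choose $\varepsilon\in(0,1)$ with $\lambda_3<1-\alpha\varepsilon$, and then choose
$$1<\lambda_1=\lambda_2<\frac{1-\alpha(1-\varepsilon)/2}{1-\alpha/2}.$$
Let $N_f=N_m=1$, $x=(\frac1{2\lambda_1},\frac1{2\lambda_1},0)$, $y=(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon)$ and $B_i=x_i+y_i$. Then $S=M=1$ and all $D_i<0$.

Raising any $x_i$ keeps service separate and is unprofitable by concavity. Lowering $x_1$ or $x_2$ leads to mixed service and reduces that SP's revenue. So $x$ is an equilibrium. The same argument applies to $x+(\tau,-\tau,0)$ for all small $|\tau|$, since $S$ and $M$ are unchanged. ∎

The following lemma supplies our remaining examples.

**Lemma 2.** *Let $s,m$ be probability vectors with all $s_i>0$, and let $w_1,w_2>0$. There is an unrestricted market with densities*
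$$\lambda_i=\frac{1-\alpha m_i}{\gamma(1-\alpha s_i)}>1$$
*whose equilibrium has shares $s,m$, prices $p_S=\gamma$ and $p_M=1$, and tier revenues $p_SS=w_1$ and $p_MM=w_2$.*

*Proof.* Set $S=w_1/\gamma$, $M=w_2$, $N_f=\gamma^{1/\alpha}S$ and $N_m=M$. Set $x_i=s_iS/\lambda_i$ and $B_i=x_i+m_iM$. Every $D_i$ vanishes, so (3) and Lemma 1 apply. ∎

## Appendix B: Proof of Theorem 2

If $\mathbf b'=\mathbf B$, the new equilibrium has $M=0$ and $S=\Lambda$, and parts 1 and 2 are immediate. Otherwise, let $x(\tau)$ be the equilibrium for $\mathbf b(\tau)=\mathbf b+\tau(\mathbf b'-\mathbf b)$, $0\le\tau\le1$.

**Regularity.** Along this path $S$ is bounded away from zero, since $S+M\ge\sum_iB_i$ and $S/N_f>M/N_m$. To bound $M$, fix $i$ with $b_i'<B_i$. Either $x_i=b_i(\tau)$, so that $M\ge B_i-b_i'$, or (3) gives $\gamma p_M\le\lambda_ip_S$. In both cases $M$ is bounded away from zero.

The path therefore lies in a compact convex set on which $D$ is Lipschitz. By (5), $x(\tau)$ is Lipschitz. It suffices to determine the signs of derivatives at the points $\tau\in(0,1)$ where $x$ is differentiable.

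**Linearization.** At such a point let $I=\{i:b_i(\tau)<x_i<B_i\}$. For $j\notin I$, one of the nonnegative functions $x_j-b_j$ and $B_j-x_j$ vanishes and so has zero derivative. Hence $\dot x_j\ge0$.

For $i\in I$, put $A_i=\lambda_i^2P+Q$ and $\theta_i=\lambda_i^2P/A_i\in(0,1)$. Differentiating $D_i=0$ gives
$$A_i\dot x_i=-\lambda_iPr_i\dot S+Qt_i\dot M.$$
Below, sums over $i$ run over $I$, and sums over $j$ run over its complement. Substituting into the derivatives of $S$ and $M$ yields
$$\begin{pmatrix}1+\sum_i\theta_ir_i&-\sum_i\lambda_i(1-\theta_i)t_i\\-\sum_i\theta_ir_i/\lambda_i&1+\sum_i(1-\theta_i)t_i\end{pmatrix}\begin{pmatrix}\dot S\\\dot M\end{pmatrix}=\sum_j\dot x_j\begin{pmatrix}\lambda_j\\-1\end{pmatrix}.$$
By (4) and the matrix determinant lemma, this matrix has determinant $\Delta=\det(J_{II})/\prod_iA_i$. It is positive because $J_{II}$ has positive definite symmetric part. Cramer's rule gives
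$$\Delta\dot S=\sum_j\lambda_j\dot x_j\Big[1-\sum_i(1-\theta_i)t_i\Big(\frac{\lambda_i}{\lambda_j}-1\Big)\Big],\tag{6}$$
$$-\Delta\dot M=\sum_j\dot x_j\Big[1-\sum_i\theta_ir_i\Big(\frac{\lambda_j}{\lambda_i}-1\Big)\Big].\tag{7}$$

**Part 1.** For $i\in I$, the equation $D_i=0$ implies
$$e_i:=\frac{p_Mt_i-\lambda_ip_Sr_i}{A_i}=\frac{\lambda_ip_Ss_i-p_Mm_i}{A_i}=\theta_ix_i-(1-\theta_i)y_i\in[-y_i,x_i].$$
Combining (6) and (7),
$$\Delta(M\dot S-S\dot M)=\sum_j\dot x_j\Big[\lambda_j\Big(M+\sum_ie_i\Big)+\Big(S-\sum_i\lambda_ie_i\Big)\Big]\ge0.$$
So $M/S$ does not increase, and by (1) neither does $p_S/p_M$.

**Part 2.** We have $|r_i|,|t_i|\le1$, and every ratio of densities is within $1/(N-1)$ of one. If any $j\notin I$ exists, then $|I|\le N-1$. All brackets in (6) and (7) are therefore nonnegative, so $\dot S\ge0\ge\dot M$. Total small-cell bandwidth is a constant minus $M$, which proves the claim.

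**Part 3.** Let $n=N-1$. Apply Lemma 2 with
$$s=(1-n\varepsilon,\varepsilon,\dots,\varepsilon),\quad m=(1-n\nu,\nu,\dots,\nu),\quad w_1=\varepsilon,\quad w_2=1,$$
where $0<\nu<1/n$. Then $\lambda_2=\dots=\lambda_N$. As $\varepsilon\to0$, we have $r_i,\theta_i\to1$ for $i\ge2$, and
$$\frac{\lambda_1}{\lambda_2}\to\rho(\nu)=\frac{\gamma+\alpha n\nu}{\gamma(1-\alpha\nu)}.$$
Here $\rho(0)=1$, and $\rho(1/n)>1/\gamma\ge N/n$ because $\alpha\ge1/N$. Choose $\nu$ with $N/n<\rho(\nu)<R$. For small $\varepsilon$, the density ratio is below $R$ and
$$\sum_{i\ge2}\theta_ir_i(\lambda_1/\lambda_i-1)>1.\tag{8}$$

Let $x^0$ be the unrestricted equilibrium, and impose $b_1=x_1^0+\tau$ for small $\tau\ge0$. The restriction binds, since otherwise (3) would give a second unrestricted equilibrium. By continuity, the other SPs stay interior and (8) persists. Thus (7) gives $\dot M>0$ almost everywhere. So $M$ strictly increases, and by part 1 so does $S$. All three conclusions follow. ∎

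## Appendix C: Proof of Theorem 3

We may assume $\mathbf b\ne\mathbf B$. Hölder's inequality gives
$$\gamma\,\mathrm{SW}\ge N_f^\alpha S^\gamma+N_m^\alpha M^\gamma,\tag{9}$$
with equality under separate service. Every optimal profile has separate service, because under mixed service raising some $x_i$ increases $S+M$ and hence welfare.

**Step 1: aggregation.** Let $x$ be the equilibrium, and let $x^*$ be an optimum with capacities $S^*,M^*$. Set $w_1=p_SS/(p_SS+p_MM)$ and $w_2=1-w_1$. Then
$$\mathrm{SW}^*/\mathrm{SW}^{\rm NE}=w_1(S^*/S)^\gamma+w_2(M^*/M)^\gamma.$$
Let $I_1=\{i:x_i^*<x_i\}$ and $I_2=\{i:x_i^*>x_i\}$. Define
$$d_i=\frac{\lambda_i(x_i-x_i^*)}S\le s_i\quad(i\in I_1),\qquad d_i=\frac{x_i^*-x_i}M\le m_i\quad(i\in I_2),$$
and $a_k=\sum_{i\in I_k}d_i\in[0,1]$.

For $i\in I_1$ we have $x_i>b_i$, so $D_i\ge0$. Together with $d_i\le s_i$, this gives
$$\frac{x_i-x_i^*}M\le\frac{w_1}{w_2}\,\frac{d_i(1-\alpha d_i)}{1-\alpha m_i}=\frac{w_1}{w_2}\Big[d_i+\frac{\alpha d_i(m_i-d_i)}{1-\alpha m_i}\Big].$$
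Since $\sum_{I_1}m_i\le1-a_2$, each denominator $1-\alpha m_i$ is at least $\gamma+\alpha a_2$. The last term is positive only when $m_i>d_i$. If $d\le a_1$ is the sum of $d_i$ over those indices, their products $d_i(m_i-d_i)$ sum to at most $d(1-a_2-d)$.

Define
$$G(a,a')=a+\frac{\alpha}{\gamma+\alpha a'}\max_{0\le d\le a}d(1-a'-d).$$
Summing over $I_1$, and treating $I_2$ in the same way using $D_i\le0$, we obtain
$$\frac{M^*}M\le\hat z_2:=1-a_2+\frac{w_1}{w_2}G(a_1,a_2),\qquad\frac{S^*}S\le\hat z_1:=1-a_1+\frac{w_2}{w_1}G(a_2,a_1).$$
The welfare ratio is therefore at most $\hat F=w_1\hat z_1^\gamma+w_2\hat z_2^\gamma$.

**Step 2: reduction to a duopoly.** The maximum in $G$ is attained at $d=\min\{a,(1-a')/2\}$. The function $G$ is continuously differentiable, with
$$\partial_1G=1+\frac{\alpha(1-a'-2a)^+}{\gamma+\alpha a'},\qquad\partial_2G=-\frac{\alpha d(1-\alpha d)}{(\gamma+\alpha a')^2}\le0.$$
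If $2a+a'\le1$, then $G(a,a')=a(1-\alpha a)/(\gamma+\alpha a')$. So $\hat F=F$ whenever $a_1+2a_2\le1$ and $2a_1+a_2\le1$. We show that both inequalities hold at a maximizer of $\hat F$.

Writing $w_k\hat z_k^\gamma=w_k^\alpha(w_k\hat z_k)^\gamma$ extends $\hat F$ continuously to $w_1\in\{0,1\}$, where it is at most one. It exceeds one at $w_1=1/2$, $a_1=a_2=1/4$. Hence a maximizer exists and has $w_1,w_2>0$.

By symmetry assume $\hat z_1\ge\hat z_2$ there. Then $\hat z_1>1$, so $a_2>0$. Also $\hat z_2>0$. Otherwise $(a_1,a_2)=(0,1)$, and lowering $a_2$ by $\varepsilon$ would gain $w_2\varepsilon^\gamma$ and lose $O(\varepsilon)$.

Put $\kappa=(\hat z_1/\hat z_2)^\alpha\ge1$. Optimality requires $\partial\hat F/\partial a_k\ge0$ whenever $a_k>0$, that is,
$$\kappa\Big[1-\frac{w_1}{w_2}\partial_2G(a_1,a_2)\Big]\le\partial_1G(a_2,a_1),\tag{10}$$
$$1-\frac{w_2}{w_1}\partial_2G(a_2,a_1)\le\kappa\,\partial_1G(a_1,a_2)\quad\text{if }a_1>0.\tag{11}$$

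Suppose $a_1+2a_2>1$. The right side of (10) is then one, so $\kappa=1$ and $\partial_2G(a_1,a_2)=0$. The first equality gives $\hat z_2>1$, hence $a_1>0$. The second then gives $a_2=1$. Now (11) forces $\partial_2G(a_2,a_1)=0$, so $a_1=1$. But then $w_1\hat z_1+w_2\hat z_2=1$, although both $\hat z_k$ exceed one. Hence $a_1+2a_2\le1$.

It follows that $-\partial_2G(a_2,a_1)=\alpha G(a_2,a_1)/(\gamma+\alpha a_1)$. Moreover, $\hat z_1>1$ means $(w_2/w_1)G(a_2,a_1)>a_1$.

Suppose $2a_1+a_2>1$. Then $a_1>0$ and $\partial_1G(a_1,a_2)=1$, so (11) and (10) give
$$1+\frac{\alpha a_1}{\gamma+\alpha a_1}<\kappa\le1+\frac{\alpha(1-a_1-2a_2)}{\gamma+\alpha a_1}.$$
This implies $2a_1+2a_2<1$, a contradiction. Thus $\max\hat F\le\Phi(\alpha)$.

**Step 3: tightness.** Given $w_1,w_2$ and $a_1,a_2\in(0,1)$, apply Lemma 2 with $s=(a_1,1-a_1)$ and $m=(1-a_2,a_2)$. The profile $(0,B_2)$ has capacities $\lambda_2B_2=z_1S$ and $B_1=z_2M$, with $z_k$ as in (2). By (9), the welfare ratio is at least $F$. Boundary values of $a_k$ follow by continuity.

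For $N>2$, give each additional SP share $\varepsilon$ in both tiers and rescale the first two SPs' shares. Let the planner move only SPs 1 and 2, and let $\varepsilon\to0$. This proves part 1.

**Step 4: common density.** Welfare now depends only on $\sum_ix_i$, so we can choose $x^*\le x$ or $x^*\ge x$ coordinatewise. One of the $a_k$ is then zero. By symmetry it suffices to maximize $\hat F$ subject to $a_2=0$.

Since $\Phi_0\ge1$, we need only consider a maximizer with value above one, where $\hat z_1<1<\hat z_2$. As in Step 2, $\hat z_1>0$. If $a_1>1/2$, then $\partial\hat F/\partial a_1=\gamma w_1(\hat z_2^{-\alpha}-\hat z_1^{-\alpha})<0$, which is impossible. So $\hat F=F\le\Phi_0(\alpha)$ at the maximizer.

For tightness, use the market of Step 3 with $a_2=0$. Replace SP 2 by $N-1$ SPs of density $\lambda_1$, with the same total small-cell capacity and $b_i=B_i$. Condition (3) still holds, and moving SP 1 entirely to macro-cells gives a ratio of at least $F$.

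Finally, let $\alpha=1/2$, $a_2=0$, $v=\sqrt{1-a_1}$ and $\sigma=3\sqrt3/4$. The AM–GM inequality gives
$$F=w_1v+\sqrt{(1-w_1)(1-w_1v^4)}\le\frac{\sigma+\sigma^{-1}}2-\frac{w_1}{2\sigma}(v^4-2\sigma v+\sigma^2).$$
The quartic is convex and has minimum zero at $v=\sqrt3/2$. Hence $F\le43/(24\sqrt3)$, with equality at $a_1=1/4$, $w_1=11/18$. ∎

## Appendix D: Proof of Theorem 4

Multiply the equation for $z_k$ in (2) by $w_k(\gamma+\alpha a_k)$ and add the two results. This gives
$$\sum_kw_k\big[\gamma(z_k-1)+\alpha a_k(z_k-2+2a_k)\big]=0.\tag{12}$$
Minimizing each bracket over $a_k\ge0$ yields
$$\sum_kw_kg_\gamma(z_k)\le0,\qquad g_\gamma(z):=\gamma(z-1)-\frac{1-\gamma}8\big((2-z)^+\big)^2.$$
To prove $\Phi(\alpha)\le c$, it therefore suffices to find $\mu\ge0$ such that
$$z^\gamma-\mu g_\gamma(z)\le c\quad\text{for all }z>0.\tag{13}$$
The case $z=0$ follows by continuity.

The derivative of the left side of (13) is $z^{-\alpha}(\gamma-\mu h(z))$, where
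$$h(z)=z^\alpha\big(\gamma+\alpha(2-z)^+/4\big).$$
Let $\zeta=\min\{2,(2+2\gamma)/(2-\gamma)\}$. Differentiation shows that $h$ increases on $[0,\zeta]$, decreases on $[\zeta,2]$, and increases on $[2,\infty)$.

### 1) The case $\alpha\le2/3$

Put $q=\sqrt{2\gamma/(1+\gamma)}$ and $z_0=2/(1+q)\in(1,2)$, so that $z_0^\gamma=1/\eta(\alpha)$. The identity $\alpha q^2=2\gamma(1-q^2)$ gives
$$g_\gamma(z_0)=0,\qquad h(z_0)=\gamma z_0^\alpha/q.$$

We claim $h(z_0)<h(2)$, which is equivalent to $-\ln q<\alpha\ln(1+q)$. The function $-\ln q=\frac12\ln\frac{2-\alpha}{2-2\alpha}$ is convex in $\alpha$. It equals $0$ at $\alpha=0$ and $\frac12\ln2$ at $\alpha=2/3$, so it is at most $\frac34\alpha\ln2$. The claim follows from $1+q\ge1+2^{-1/2}>2^{3/4}$.

The shape of $h$ now implies $h<h(z_0)$ to the left of $z_0$ and $h>h(z_0)$ to the right. With $\mu=\gamma/h(z_0)=qz_0^{-\alpha}$, the left side of (13) is maximized at $z_0$. Hence $\Phi(\alpha)\le z_0^\gamma$.

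For equality, take $w_1=w_2=1/2$ and $a_1=a_2=(2-z_0)/4$. Then $z_1=z_2$, and (12) is a linear equation whose solution is $z_0$. By Step 3 of Appendix C, an unrestricted duopoly attains this value.

### 2) The case $\alpha>2/3$

Let $c=\Phi(2/3)=(4-2\sqrt2)^{1/3}\in(1.054,1.055)$, and let $k=\sqrt{3/2}\,/c^2>1.1$. We prove (13) with $\mu=k\sqrt\gamma$ for all $\gamma\le1/3$. At $\gamma=1/3$ this is the inequality just established. There are three ranges of $z$.

*Range $0<z\le8/5$.* For $\beta\in[\gamma,1/3]$, put $v=z^{\gamma/\beta}\in(0,8/5]$ and $H(\beta)=\sqrt\beta\,g_\beta(v)$. Using $dv/d\beta=-v\ln v/\beta$, we find
$$\sqrt\beta\,H'(\beta)=-\frac\beta2\big[v(4-v)\ln v-3(v-1)\big]-\frac{1-3\beta}{16}(2-v)\big[2-v+4v\ln v\big].$$
The second bracket has minimum $2-4e^{-3/4}>0$. The first has the sign of
$$\omega(v)=\ln v-\frac{3(v-1)}{v(4-v)},\qquad\text{where}\quad\omega'(v)=\frac{(v-1)(v^2-10v+12)}{v^2(4-v)^2}.$$
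Thus $\omega$ decreases to $\omega(1)=0$, increases until $5-\sqrt{13}$, and then decreases to $\omega(8/5)=\ln1.6-15/32>0$. Both brackets are nonnegative, so $H(\gamma)\ge H(1/3)$. Therefore
$$z^\gamma-kH(\gamma)\le(z^{3\gamma})^{1/3}-\frac k{\sqrt3}\,g_{1/3}(z^{3\gamma})\le c.$$

*Range $z\ge2$.* Here $g_\gamma(z)=\gamma(z-1)>0$. Replacing $\mu$ by the smaller $\mu_0=1.1\sqrt\gamma$ and maximizing over all $z>0$ gives
$$z^\gamma-\mu g_\gamma(z)\le\alpha\mu_0^{-\gamma/\alpha}+\gamma\mu_0.$$
Set $E=1.054-1.1\gamma^{3/2}>0.84$. The right side is at most $1.054$ exactly when
$$L(\gamma):=\alpha\ln(E/\alpha)+\gamma\ln\mu_0\ge0.$$
Let $\xi=1.65\,\alpha\sqrt\gamma/E$. Since $\alpha\sqrt\gamma<0.385$, we have $0<\xi<1$. Differentiating with $\alpha=1-\gamma$,
$$L'=\frac32-\xi-\ln\frac E\alpha+\ln\mu_0,\qquad L''=(1-\xi)\Big(\frac1{2\gamma}-\frac{1-\xi}\alpha\Big).$$
As $\alpha\ge2\gamma$, $L$ is convex on $(0,1/3]$.

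At $\gamma=25/121$ we have $\mu_0=1/2$ and $E/\alpha=115.034/96$. To six decimals, $\ln(E/\alpha)=0.180880$ and $\xi=0.625902$. Hence $L>2\cdot10^{-4}$ and $|L'|<10^{-4}$ at this point. The tangent line there is positive on $(0,1/3]$, and so is $L$.

*Range $8/5\le z\le2$.* Since $\gamma\le1/3$, we have $\zeta\le8/5$, so $h$ decreases on this interval. The derivative of the left side of (13) can change sign only from negative to positive. The maximum is therefore at an endpoint, and both endpoints have been treated.

### 3) The value of $\eta^*$

Let $\ell(\gamma)=\ln\eta=\gamma\ln\frac{1+q}2$. Then
$$\ell'(\gamma)=\ln\frac{1+q}2+\frac{q(2-q^2)}{4(1+q)}.$$
The derivative of this expression in $q$ is $(6+4q-3q^2-2q^3)/(4(1+q)^2)>0$. Since $q$ increases with $\gamma$, $\ell$ is convex.

At $\gamma=0.34$ we have $-0.05280<\ell<-0.05279$ and $|\ell'|<10^{-4}$. So the minimum of $\ell$ on $[1/3,1]$ lies in $(-0.05287,-0.05279)$, and it is not attained at $\gamma=1$, where $\ell=0$. This gives $0.9485<\eta^*<0.9486$. ∎

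## Appendix E: Proof of Corollary 1

For $\alpha\le2/3$, concavity and $g_\gamma(z_0)=0$ give
$$\Phi(\alpha)-1\le\gamma(z_0-1)=\alpha(2-z_0)^2/8\le\alpha/8.$$
For $\alpha>2/3$, we have $\Phi(\alpha)-1<0.055<\alpha/8$. Total equilibrium revenue is $\gamma\,\mathrm{SW}^{\rm NE}$, so $\mathrm{SW}^{\rm NE}-T\ge\alpha\,\mathrm{SW}^{\rm NE}$. Hence
$$\mathrm{SW}^*-\mathrm{SW}^{\rm NE}\le\frac\alpha8\,\mathrm{SW}^{\rm NE}\le\frac18\big(\mathrm{SW}^{\rm NE}-T\big),$$
which is the stated bound.

As $\alpha\to0$, we have $z_0\to1$ and $(\Phi(\alpha)-1)/\alpha\to1/8$. The extremal duopolies, with $T$ equal to total revenue, therefore approach the ratio $8/9$. ∎

## Appendix F: Proof of Theorem 5

Let $\mathbf b\ne\mathbf B$, so that $M>0$ at equilibrium. For each $i$ with $y_i>0$, condition (3) gives
$$\gamma\lambda_ip_S\le\lambda_ip_S(1-\alpha s_i)\le p_M(1-\alpha m_i)<p_M.$$
Multiplying by $y_i$ and summing yields $\gamma p_S(\Lambda-S)<p_MM$. By concavity of $S\mapsto S^\gamma$,
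$$\gamma\,\mathrm{SW}^{\rm NE}(\mathbf B)=N_f^\alpha\Lambda^\gamma\le p_SS+\gamma p_S(\Lambda-S)<\gamma\,\mathrm{SW}^{\rm NE}(\mathbf b).$$
This proves the first claim.

Every profile satisfies $S+\lambda_{\min}M\le\Lambda$, and the optimum has separate service. Hölder's inequality therefore gives
$$\gamma\,\mathrm{SW}^*(\mathbf 0)\le\big(N_f+N_m\lambda_{\min}^{-\gamma/\alpha}\big)^\alpha\Lambda^\gamma.$$
Dividing $N_f^\alpha\Lambda^\gamma$ by the right side gives the stated bound. ∎
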